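# More data, wrong dynamics: the exact sample size threshold for APPEX

Claude

*Autonomous unpublished manuscript*

## Abstract

APPEX estimates the drift and diffusion of a stochastic differential equation (SDE) by minimizing an entropic transport objective built from temporal snapshots. We show that additional data can drive its minimizer to the wrong SDE, even when the true one is identifiable. Consider a linear additive noise SDE in dimension $d\ge3$, observed over a fixed horizon in $N$ steps, with $M$ samples per snapshot. Over a polynomial range of sample sizes, we prove that the objective is asymptotically a population loss plus an explicit penalty on the diffusion. In this range, the minimizer is consistent if and only if $M\gg N^{1+d/2}(\log N)^{d/2}$. Well below this threshold, independent snapshots send the estimated diffusion to the largest value allowed. If the snapshots record the same unlabeled particles, the estimate instead converges to a universal multiple of the true diffusion, about $1.89$ times the truth in dimension three. In that design, raising $M$ takes the diffusion estimate from consistent to inconsistent and back. We also show that the bias creates false edges in the causal graph.

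## 1 Introduction

This work determines what APPEX estimates when snapshots are frequent and contain finitely many samples. Guan et al. [GJR+24] gave conditions under which temporal marginals identify the drift $A$ and diffusion $H$ of a linear SDE, and introduced APPEX to estimate both. They left its consistency open. One would expect that, for an identifiable system, it is enough to collect more snapshots and more samples. We ask whether the opposite can happen: *can more data make APPEX converge to the wrong SDE, and if so, to which one?*

The difficulty is that APPEX must transport each empirical snapshot exactly onto the next, including its sampling noise. A larger diffusion makes this cheaper. As the time step shrinks, the transport resolves the noise on finer scales, and the saving can outweigh the information in the marginals.

### 1.1 Background and related work

**Inference from temporal marginals.** Identifiability from exact marginals has been established for linear SDEs [GJR+24], gradient flows [GJL+26], and nonlinear SDEs with generic initial densities [YL26]. These results do not address the effect of sampling on the APPEX objective. For unlabeled images of a single population, Chertkov et al. [CKK+10] observed numerically that the optimal assignment *under*estimates the diffusivity at high density. We find that entropic couplings err in the other direction.

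**Empirical entropic transport.** At fixed regularization, the empirical cost has bias $O(1/M)$ for compactly supported laws [dBG+23, RS25]. Upper bounds that track the regularization appear in [GCB+19, MN19, Str23], and self-transport with small regularization is studied in [Mor24, HOE26]. In APPEX the regularization is itself being optimized, so we need the exact leading term of the bias as the regularization vanishes. To our knowledge, this term was not known for our setting, where the two marginals differ and have unbounded support.

We borrow three ideas. The underlying quadratic form appears at fixed regularization in [GLN22, LLM+24]. Smoothing and then linearizing a random transport problem is the method of [AST19]. Smoothing more strongly in Gaussian tails follows [LZ21].

### 1.2 Our contributions

1. We compute the leading bias of the empirical entropic cost between consecutive snapshots, including its constant (Section 5). This gives the limit of the APPEX objective (Theorem 1).
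2. We deduce a necessary and sufficient sample size for consistency, and identify the limit of the diffusion estimate well below it (Theorem 2).
3. We show that the bias produces false causal structure (Corollary 1).

For $M\asymp N^\alpha$, the estimate $\hat H$ behaves as follows. Here $H_*$ is the truth, $\kappa$ is the largest eigenvalue allowed, and $c_d\in(1,2)$ depends only on $d$.

| | $\alpha<\frac d2$ | $\frac d2<\alpha\le\frac d2+1$ | $\alpha>\frac d2+1$ |
|---|---|---|---|
| Independent snapshots | $\Vert\hat H\Vert\to\kappa$ | $\hat H\to\kappa I$ | $\hat H\to H_*$ |
| Shared particles | $\hat H\to H_*$ | $\hat H\to c_dH_*$ | $\hat H\to H_*$ |

## 2 Mathematical setup

Fix $d\ge3$ and let
$$\Theta=\{\theta=(A,H):\ \|A\|\le\kappa,\ \ \kappa^{-1}I\preceq H\preceq\kappa I\}.$$
The true parameter $\theta_*$ is interior to $\Theta$ and satisfies $2H_*\preceq\kappa I$. The process is
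$$dX_t=A_*X_t\,dt+H_*^{1/2}dW_t,\qquad X_0=U+Z,\qquad t\in[0,1],$$
where $U$ is bounded and $Z$ is an independent nondegenerate centered Gaussian. This covers any bounded initial condition observed after a positive delay.

Each $X_t$ is then a bounded variable plus an independent Gaussian with covariance $\Gamma_t\succ0$. Differentiating this convolution shows that its density satisfies, uniformly in $t$,
$$\nabla\log p_t(x)=-\Gamma_t^{-1}x+O(1),\qquad \partial_t\log p_t(x)=O(1+|x|^2).\tag{1}$$

**Data.** Let $h=1/N$. For $i=0,\dots,N$, we observe the empirical measure $\mu_i$ of $M$ independent samples from $p_{ih}$. We consider two designs.

- With *independent snapshots*, all samples are independent, as in destructive sequencing.
- With *shared particles*, the samples are the unlabeled positions of the same $M$ independent trajectories. The simulations of [GJR+24] use this design.

**The estimator.** Let $K_s^\theta(x,y)$ be the transition density and $L_\theta$ the generator for the parameter $\theta$. Define
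$$S_s^\theta(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{-\int\log K^\theta_s\,d\pi+D_{KL}(\pi\|\mu\otimes\nu)\Big\},\qquad F_N(\theta)=\sum_{i=0}^{N-1}S_h^\theta(\mu_i,\mu_{i+1}).$$
The trajectory inference step of APPEX minimizes this expression over the couplings, and the likelihood step minimizes it over $\theta$. We study any measurable global minimizer $\hat\theta=(\hat A,\hat H)$ of $F_N$ on $\Theta$.

**Scales.** Limits are taken as $N\to\infty$. Except in Proposition 1, we assume that for some fixed $\epsilon>0$,
$$N^{d/2+\epsilon}\le M\le N^{1/\epsilon}.\tag{2}$$
Let $v_t$ be the volume of the ellipsoid $\{x:x^T\Gamma_t^{-1}x\le2\}$, and set
$$\ell=\log N,\qquad\lambda=\log(Mh^{d/2}),\qquad\beta=\frac{\lambda^{d/2}}{Mh^{d/2}},\qquad\gamma_N=N\beta\int_0^1v_t\,dt.$$
Under (2), $\lambda\asymp\ell$ and $\gamma_N\asymp N^{1+d/2}(\log N)^{d/2}/M$. A quantity is *negligible* if it is $O(N^{-m})$ for every $m$. We write $\operatorname{Ent}(p)=\int p\log p$.

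**The population loss.** For $\phi\in C_c^\infty(\mathbb R^d)$, put
$$j_t(\theta,\phi)=\int\Big[(L_{\theta_*}-L_\theta)\phi-\tfrac12\nabla\phi^TH\nabla\phi\Big]p_t,\qquad J_t(\theta)=\sup_\phi j_t(\theta,\phi),\qquad\mathcal J(\theta)=\int_0^1J_t(\theta)\,dt.$$
Integration by parts and (1) give $0\le J_t(\theta)\le C|\theta-\theta_*|^2$ on a neighborhood of $\Theta$. Each $J_t$ is a supremum of affine functions of $\theta$. It is therefore convex, and Lipschitz on $\Theta$ uniformly in $t$.

We have $\mathcal J(\theta)=0$ exactly when $(p_t)$ solves the Fokker–Planck equation of $\theta$. We call $\theta_*$ *identifiable* if this forces $\theta=\theta_*$.

For example, every $\theta_*$ is identifiable if $U$ has finite support spanning $\mathbb R^d$, as in [GJR+24]. Indeed, let $(\bar A,\bar H)=\theta-\theta_*$, and test the difference of the two equations at $t=0$ against $e^{i\omega\cdot x}$. This gives
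$$\sum_u\mathbb P(U=u)\big(i\omega^T\bar Au-\omega^T\bar A\Gamma_0\omega-\tfrac12\omega^T\bar H\omega\big)e^{i\omega\cdot u}=0.$$
Distinct exponentials are linearly independent over polynomials. Hence $\bar A=0$, and then $\bar H=0$.

## 3 Examples of the sampling penalty

Write $\langle f\rangle=(2\pi)^{-d}\int f(\omega)\,d\omega$ and $r(\omega)=e^{-\omega^TH\omega/2}$. Let $r_*=0$ for independent snapshots, and $r_*(\omega)=e^{-\omega^TH_*\omega/2}$ for shared particles. We will show that sampling adds to the objective a multiple of
$$\mathcal P(H)=\Big\langle\frac{r^2-rr_*}{1-r^2}\Big\rangle=\sum_{m\ge1}\big\langle r^{2m}-r^{2m-1}r_*\big\rangle.$$
Since $d\ge3$, this converges absolutely and is continuous in $H$.

**Design 1: Independent snapshots.** Evaluating the Gaussian integrals gives
$$\mathcal P(H)=\frac{\zeta(d/2)}{\sqrt{\det(4\pi H)}},$$
where $\zeta$ is the Riemann zeta function. The unique minimizer allowed by $\Theta$ is $H=\kappa I$.

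**Design 2: Shared particles.** Use polar coordinates for $H_*^{1/2}\omega$. With $u$ uniform on the unit sphere,
$$\mathcal P(H)=\frac{\mathbb E\,\varphi\big(u^TH_*^{-1/2}HH_*^{-1/2}u\big)}{\sqrt{\det(2\pi H_*)}},\qquad\varphi(s)=\sum_{m\ge1}\Big[(2ms)^{-d/2}-\big((2m-1)s+1\big)^{-d/2}\Big].$$
Differentiating,
$$\frac2d\,s^{d/2+1}\varphi'(s)=\sum_{m\ge1}\Big[\frac{2m-1}{(2m-1+1/s)^{d/2+1}}-\frac1{(2m)^{d/2}}\Big].\tag{3}$$
The right side is strictly increasing in $s$. Every term is negative at $s=1$. Every term is positive at $s=2$, because $(1-y/2)^{5/2}<1-y$ for $0<y\le1/2$. Thus (3) has a unique zero $c_d\in(1,2)$, and $\mathcal P$ has the unique minimizer $H=c_dH_*$. Numerically, $c_3\approx1.89$.

In both designs the penalty favors inflating the true diffusion:
$$\frac{d}{ds}\mathcal P(sH_*)\Big|_{s=1}<0.\tag{4}$$

## 4 System estimation from empirical marginals

### 4.1 SDE parameter consistency

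**Theorem 1.** *Assume (2). In either design, define $E_N$ by*
$$F_N(\theta)=-\sum_{i=1}^N\operatorname{Ent}(p_{ih})+\mathcal J(\theta)+\gamma_N\mathcal P(H)+(1+\gamma_N)E_N(\theta).$$
*Then $E_N(\theta)\to0$ in probability for each $\theta$, and $\inf_\Theta E_N\to0$ in probability.*

*Proof.* We use the one-step bounds of Propositions 2 and 3, proved in Section 5. Fix $\varepsilon>0$.

The supremum defining $J_t$ can be restricted to a countable family of test functions, the same for all $(t,\theta)$. By monotone convergence and Dini's theorem, a finite subfamily satisfies $\int_0^1\max_\phi j_t(\theta,\phi)\,dt\ge\mathcal J(\theta)-\varepsilon$ on $\Theta$. By compactness, finitely many of the pairs $k$ in Proposition 2 likewise achieve $\mathcal P(H)$ to within $\varepsilon$ on $\Theta$.

Apply Proposition 2 at each step with the best of these choices, and sum. We obtain a random lower bound $\Lambda_N(\theta)\le F_N(\theta)$ such that, for large $N$ and all $\theta$,
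$$\mathbb E\Lambda_N(\theta)\ge-\sum_i\operatorname{Ent}(p_{ih})+\mathcal J(\theta)+\gamma_N\mathcal P(H)-C\varepsilon(1+\gamma_N).$$
Since $d\ge3$, we have $h+\beta\ge2\sqrt{h\beta}\ge N^{1/4}M^{-1/2}$. The moment bound in Proposition 2 therefore gives, for every $m\ge2$,
$$\|\Lambda_N(\theta)-\mathbb E\Lambda_N(\theta)\|_{L^m}\le C_m\ell^4N^{-1/4}(1+\gamma_N).\tag{5}$$
Outside an event of negligible probability, all samples have norm at most $\ell$, and then $F_N$ is $N^3$-Lipschitz on $\Theta$. A union bound over an $N^{-4}$-net, using (5) with large $m$, shows that $\inf_\Theta E_N\ge-C\varepsilon$ with probability tending to one.

For fixed $\theta$, Proposition 3 shows that the nonnegative variable $F_N(\theta)-\Lambda_N(\theta)$ has mean at most $C\varepsilon(1+\gamma_N)$ for large $N$. Together with (5), this gives $\limsup\mathbb E|E_N(\theta)|\le C\varepsilon$. Since $\varepsilon$ is arbitrary, both claims follow. □

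**Theorem 2.** *Assume (2), and let $\theta_*$ be identifiable. In either design, the following hold in probability.*

*a. $\hat\theta\to\theta_*$ if and only if*
$$\frac{M}{N^{1+d/2}(\log N)^{d/2}}\to\infty .$$
*If $\liminf\gamma_N>0$, there is $c>0$ with $\mathbb P(\|\hat H-H_*\|\ge c)\to1$.*

*b. If $\gamma_N\to\gamma\in(0,\infty)$, the distance from $\hat\theta$ to $\arg\min_\Theta(\mathcal J+\gamma\mathcal P)$ tends to zero.*

*c. If $\gamma_N\to\infty$, then $\hat H\to\kappa I$ for independent snapshots, and $\hat H\to c_dH_*$ for shared particles.*

*Proof.* By Theorem 1, every fixed $\theta\in\Theta$ satisfies
$$\mathcal J(\hat\theta)+\gamma_N\mathcal P(\hat H)\le\mathcal J(\theta)+\gamma_N\mathcal P(H)+o_{\mathbb P}(1+\gamma_N).\tag{6}$$
Continuity and compactness give b, and also consistency when $\gamma_N\to0$. Dividing (6) by $\gamma_N$ and using Section 3 gives c.

Now suppose that $\gamma_N\ge\gamma_0>0$ along a subsequence. Take $\theta=(A_*,(1+\delta)H_*)$. By (4) and the bound $\mathcal J(\theta)\le C\delta^2$, a small fixed $\delta>0$ gives
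$$\mathcal J(\theta)/\gamma_0+\mathcal P(H)<\mathcal P(H_*).$$
By (6), $\mathcal P(\hat H)$ stays a fixed amount below $\mathcal P(H_*)$ with probability tending to one along the subsequence. Hence $\hat H$ stays away from $H_*$. This proves a. □

The failure is not caused by a lack of information. By part a, discarding snapshots to leave a regular grid with $N'\asymp M^{1/(d+2)}$ steps restores consistency. With shared particles, a *smaller* population also gives the correct diffusion.

**Proposition 1.** *Suppose $M\le N^{d/2-\epsilon}$. Then, in probability, $\hat H\to H_*$ for shared particles and $\|\hat H\|\to\kappa$ for independent snapshots.*

*Proof.* Let $X_i^j$ be sample $j$ at time $ih$. Call it *isolated* if no sample of a different particle at the next time lies within distance $\ell^2\sqrt h$. The densities $p_t$ are bounded, so the expected fraction of non-isolated samples is $O(\ell^{2d}N^{-\epsilon})$. We may assume that all samples have norm at most $\ell$.

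For shared particles, we may also assume that all increments are at most $\ell\sqrt h$. Write $K_{jl}=K_h^\theta(X_i^j,X_{i+1}^l)$. Dropping the second marginal constraint gives a lower bound on the cost, and the true matching gives an upper bound:
$$-\frac1M\sum_j\log\sum_lK_{jl}\ \le\ S_h^\theta(\mu_i,\mu_{i+1})-\log M\ \le\ -\frac1M\sum_j\log K_{jj}.$$
Corresponding summands differ by $O(\ell^2)$, and by a negligible amount for isolated samples. So, up to a term independent of $\theta$ and a uniform $o_{\mathbb P}(1)$, $F_N/N$ is the average negative log-likelihood of the true increments. After centering, the law of large numbers shows that this converges uniformly to $\frac12\log\det H+\frac12\operatorname{tr}(H^{-1}H_*)$. The limit is minimized only at $H=H_*$.

For independent snapshots, let $\mathcal W(\theta)$ be the sum of the unregularized transport costs for the quadratic part of $-\log K_h^\theta$. The entropy of each coupling relative to $\mu_i\otimes\mu_{i+1}$ lies in $[0,\log M]$, so $F_N=\mathcal W+O(N\ell)$. With probability tending to one, half of the samples are isolated, and then $\inf_\Theta\mathcal W\ge cN\ell^4$. Since $\mathcal W(A,sH)=\mathcal W(A,H)/s$, comparing $\hat\theta$ with $(\hat A,\kappa\hat H/\|\hat H\|)$ proves the claim. □

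### 4.2 Causal graph estimation

APPEX reads directed edges from the off-diagonal entries of $\hat A$, and latent confounders from those of $\hat H$. Let $\Sigma=\int_0^1\mathbb E[X_tX_t^T]\,dt$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $A_*$ and $H_*$ are diagonal, that $\Sigma$ has no zero entry, and that $\liminf\gamma_N>0$. There is $c>0$ such that, with probability tending to one, either $\hat\theta\in\partial\Theta$ or some off-diagonal entry of $\hat A$ or $\hat H$ exceeds $c$ in absolute value.*

*Proof.* Let $Q$ be the covariance of $K_h^{\hat\theta}$, and let $\Sigma_i=\int xx^Td\mu_i$. For small $h$, the map from $\theta$ to the regression matrix and covariance of $K_h^\theta$ is a local diffeomorphism. An interior minimizer therefore satisfies the normal equations of Gaussian regression under its optimal couplings. These imply
$$\sum_{i=1}^N\Sigma_i=e^{h\hat A}\Big(\sum_{i=0}^{N-1}\Sigma_i\Big)e^{h\hat A^T}+NQ.$$
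Expand in $h$ and subtract the integrated second moment equation of the true SDE. With $(\bar A,\bar H)=\hat\theta-\theta_*$, we obtain
$$\bar A\Sigma+\Sigma\bar A^T+\bar H=o_{\mathbb P}(1).\tag{7}$$
If $\bar A$ and $\bar H$ are diagonal and the left side vanishes, then $\bar A_{ii}+\bar A_{jj}=0$ for all $i\ne j$. As $d\ge3$, this forces $\bar A=0$, and then $\bar H=0$.

Thus the linear map that sends $(\bar A,\bar H)$ to its off-diagonal entries and the left side of (7) is injective. The claim follows because $\bar H$ stays away from zero by Theorem 2. □

## 5 Entropic optimal transport between consecutive snapshots

Fix one step, from $t$ to $t+h$. Write $p=p_t$ and $q=p_{t+h}$. Let $(X_j,Y_j)_{j\le M}$ be the samples at these times, with empirical measures $\mu$ and $\nu$. The pairs are i.i.d. in both designs. All estimates below are uniform in $t$.

For a kernel $k$, write $k^h(x)=h^{-d/2}k(x/\sqrt h)$, and let $\hat k$ be its Fourier transform. Let $G_u$ be the density of $\mathcal N(0,uH)$, so that $\hat G_u=r^u$. Define $G_*$ by $\hat G_*=r_*$. Put
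$$\underline p=\frac1{Mh^{d/2}},\qquad n(x)=\frac{p(x)}{\underline p},\qquad n_0=e^{\sqrt\lambda},\qquad D=\{n\ge n_0\}.$$
Thus $n(x)$ measures the number of samples in a cube of side $\sqrt h$ at $x$, and $D$ is the well-sampled region. Note that $n_0$ exceeds every power of $\ell$. We will use three consequences of (1).

**Volumes.** We have $D\subset\{|x|\le C\sqrt\ell\}$. For each fixed $c>0$,
$$|\{n\ge cn_0\}|=(v_t+o(1))\lambda^{d/2},\qquad\int_{D^c}\min(1,n)^c\,dx=o(\lambda^{d/2}).\tag{8}$$
Indeed, $\log n=\lambda-\frac12x^T\Gamma_t^{-1}x+O(1+|x|)$. Both statements follow by comparison with the ellipsoids $\frac12x^T\Gamma_t^{-1}x\le(1\pm\varepsilon)\lambda$.

**Slow variation.** Call $(x,y)$ *near* if $|x|=O(\ell)$ and $|x-y|=O(\ell\sqrt h)$. For near pairs and $|s-t|\le h$,
$$p_s(y)=(1+o(1))p(x),\qquad K_h^\theta(x,y)=(1+o(1))G_1^h(y-x).\tag{9}$$
The remaining pairs have negligible mass under $p(x)K_h^\theta(x,y)$.

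**Local variance.** Let $k,k'$ be fixed bounded kernels with Gaussian decay, or finite sums of their translates by $O(\ell)$. For $|x|=O(\sqrt\ell)$, (9) and Plancherel's identity give
$$\operatorname{Var}\big(k^h(x-X_1)+k'^h(x-Y_1)\big)=\frac{p(x)}{h^{d/2}}\Big(\big\langle|\hat k|^2+|\hat k'|^2+2r_*\operatorname{Re}(\hat k\,\overline{\hat k'})\big\rangle+o(1)\Big).\tag{10}$$
Products of means are $O(p(x)^2)$ and are absorbed in the error.

### 5.1 Lower bound via dual potentials

Call $k=(k_1,k_2)$ *admissible* if both functions are real, even, in $C_c^\infty$, and have integral zero. With $\chi_\pm=\hat k_1\pm\hat k_2$, define
$$\mathcal Q(H,k)=-\Big\langle rr_*+\sum_\pm(1\pm r_*)\Big(\pm r\chi_\pm+\tfrac12(1\pm r)\chi_\pm^2\Big)\Big\rangle.$$
This is continuous in $H$. The pointwise optimal choice is $\chi_\pm=\mp r/(1\pm r)$, which gives the value $\mathcal P(H)$.

Since $d\ge3$, these optimizers are square integrable against the bounded weights $(1\pm r)(1\pm r_*)$. Transforms of admissible functions are dense among the real even functions in these weighted spaces. Hence $\sup_k\mathcal Q(H,k)=\mathcal P(H)$.

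**Proposition 2.** *Fix $\phi\in C_c^\infty$ and an admissible $k$. There is a random variable $\Lambda\le S_h^\theta(\mu,\nu)$ such that, uniformly in $\theta\in\Theta$,*
$$\mathbb E\Lambda\ge-\operatorname{Ent}(q)+h\,j_t(\theta,\phi)+\beta v_t\mathcal Q(H,k)-o(h+\beta),$$
*and $\|\Lambda-\mathbb E\Lambda\|_{L^m}\le C_m\ell^4M^{-1/2}$ for every $m\ge2$.*

*Proof.* Write $K=K_h^\theta$ and $\bar q=\max(q,\underline p)$. Define
$$f=-\log(Ke^\phi),\qquad g=\phi-\log\bar q,\qquad\xi(x,y)=e^{f(x)+g(y)}K(x,y).$$
Then $\xi(x,y)\bar q(y)$ is a Markov kernel. It is at most $CK$ everywhere, and equals $(1+o(1))G_1^h(y-x)$ on near pairs. We add to $f$ and $g$ the random corrections
$$a(x)=\frac{\mathbf 1_D(x)}M\sum_j\Big[\frac{k_1^h(x-X_j)}{p(X_j)}+\frac{k_2^h(x-Y_j)}{q(Y_j)}\Big],\qquad b(y)=\frac{\mathbf 1_D(y)}M\sum_j\Big[\frac{k_2^h(y-X_j)}{p(X_j)}+\frac{k_1^h(y-Y_j)}{q(Y_j)}\Big].$$
At a fixed point of $D$, each is a sum of independent centered terms of size $O(1/n)$, with total variance $O(1/n)$. Weak duality gives
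$$S_h^\theta(\mu,\nu)\ge\Lambda:=\mu(f+a)+\nu(g+b)+1-\frac1{M^2}\sum_{j,l}\xi(X_j,Y_l)\,e^{a(X_j)+b(Y_l)}.$$

*Step 1: the deterministic potentials.* Uniformly in space,
$$\log Ke^\phi=\phi+h\big(L_\theta\phi+\tfrac12\nabla\phi^TH\nabla\phi\big)+O(h^2).$$
Also $q(\phi)=p(\phi)+hp(L_{\theta_*}\phi)+O(h^2)$. By (8) at time $t+h$, $\int q\log(\bar q/q)=o(\beta)$. Therefore
$$p(f)+q(g)=-\operatorname{Ent}(q)+h\,j_t(\theta,\phi)+o(h+\beta).\tag{11}$$

*Step 2: the terms with $j=l$.* Given $(X_1,Y_1)$, the factor $e^{a(X_1)+b(Y_1)}$ has mean $1+O(1/n_0)$. For independent snapshots, the diagonal terms thus contribute $O(1/M)=o(\beta)$. For shared particles, by (9) they contribute
$$(1+o(1))\,\underline p\int\min(1,n)\,dx\int G_1G_*$$
up to a negligible error. In both cases the contribution is $\beta v_t\langle rr_*\rangle+o(\beta)$.

*Step 3: the terms with $j\ne l$.* Condition on $X_1=x$ and $Y_2=y$, and put $\Xi=a(x)+b(y)$. We must integrate $\mathbb E e^\Xi$ against $p(x)q(y)\xi(x,y)$, a measure of mass at most one.

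The conditional mean $\mathbb Ee^\Xi$ is bounded, so only near pairs matter. If neither point lies in $D$, then $\Xi=0$. Otherwise $\Xi$ is a sum of independent terms of size $O(1/n(x))$, with mean and variance $O(1/n(x))$. Hence
$$\mathbb Ee^\Xi=1+\mathbb E\Xi+\tfrac12\operatorname{Var}\Xi+O(n(x)^{-2}).$$
On these pairs the integrating measure is $(1+o(1))p(x)G_1^h(y-x)$. Since $p/n=\underline p$, the remainder contributes $o(\beta)$. By (8), so do the nonconstant terms on the layer $n_0/2\le n(x)\le2n_0$.

Only sample pairs 1 and 2 contribute to $\mathbb E\Xi$. The contributions of pair 1 to $a(x)$ and of pair 2 to $b(y)$ integrate to $\mathbb E[\mu(a)+\nu(b)]+o(\beta)$. They cancel the corresponding terms of $\Lambda$. Each of the two other contributions equals
$$\frac1{n(x)}\Big[(k_2+G_**k_1)\Big(\frac{y-x}{\sqrt h}\Big)+o(1)\Big].$$
Together they integrate to
$$\beta v_t\big\langle2r(\hat k_2+r_*\hat k_1)\big\rangle+o(\beta).\tag{12}$$
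By (10), the term $\frac12\operatorname{Var}\Xi$ integrates to
$$\beta v_t\big\langle(1+rr_*)(\hat k_1^2+\hat k_2^2)+2(r+r_*)\hat k_1\hat k_2\big\rangle+o(\beta).\tag{13}$$
The factors $r$ arise from averaging the translation by $(y-x)/\sqrt h$ against $G_1$. The contribution of Step 2, (12) and (13) sum to $-\beta v_t\mathcal Q(H,k)+o(\beta)$. With (11), this proves the bound on $\mathbb E\Lambda$.

*Step 4: concentration.* By Gaussian tails, Bernstein's inequality and a covering argument, the following hold outside an event of negligible probability:

- all samples have norm at most $\ell$;
- each ball of radius $\sqrt h$ with center $|x|\le2\ell$ contains at most $\ell^2\max(1,n(x))$ samples;
- $|a(X_j)|\le1$ and $|b(Y_j)|\le1$ for all $j$.

On this event, (9) shows that each row and column of $(M^{-2}\xi(X_j,Y_l))$ sums to $O(\ell^2/M)$.

Replace one pair by an independent copy, and suppose both samples lie in this event. The terms indexed by that pair change by $O(\ell^2/M)$. The functions $a,b$ change only within distance $O(\sqrt h)$ of four points $z$, and there by $O(1/n(z))$. This happens only if $n(z)\ge n_0/2$, so it affects $O(\ell^2n(z))$ rows and columns. In total, $\Lambda$ changes by $O(\ell^4/M)$.

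Every moment of $\Lambda$ is polynomially bounded in $N$, since $\xi\le CM$ and $a(X_j),b(Y_j)$ have bounded exponential moments. So the change is $O(\ell^4/M)$ in every $L^m$. Burkholder's inequality for the Doob martingale of $\Lambda$ finishes the proof. □

### 5.2 Upper bound via interpolating densities

Let $\mathcal L=\frac12\nabla\cdot H\nabla$. For a signed measure $\sigma$ of mass zero and a probability density $\rho$, define the Hilbert norm
$$\|\sigma\|_\rho^2=\sup_{\phi\in C_c^\infty}\Big\{2\sigma(\phi)-\int\nabla\phi^TH\nabla\phi\,\rho\Big\}.$$
Jensen's inequality and Cauchy–Schwarz give
$$\|\sigma*G_u\|_{\rho*G_u}\le\|\sigma\|_\rho,\qquad\|2\mathcal L\psi\|_\rho^2\le\int\frac{\nabla\psi^TH\nabla\psi}{\rho}.\tag{14}$$
Write $S_s=S_s^{(0,H)}$ and $\Phi_s(\mu,\rho)=S_s(\mu,\rho)+\operatorname{Ent}(\rho)$.

**Proposition 3.** *For each $\theta\in\Theta$,*
$$\mathbb E\,S_h^\theta(\mu,\nu)\le-\operatorname{Ent}(q)+\int_t^{t+h}J_s(\theta)\,ds+\beta v_t\mathcal P(H)+o(h+\beta).$$

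*Proof.* We spend a short time at each end of the step turning the samples into smooth densities. We then join these densities by an explicit curve.

*Step 1: removing the drift.* Let $Q$ be the covariance of $K_h^\theta$, and set
$$B_s=(hH)^{1/2}Q^{-1/2}e^{(h-s)A}=I+O(h),\qquad0\le s\le h.$$
Apply $B_0$ to the first snapshot and $B_h$ to the second. The kernel becomes $G_1^h(y-x)$, and the quantity $S_h^\theta(\mu,\nu)+\operatorname{Ent}(q)$ is unchanged. We keep the symbols $p,q,\mu,\nu$ for the transformed objects and leave $n$ and $D$ as they were. The estimates (8)–(10) still hold.

Let $\tilde p_s$ be the density of $B_sX_{t+s}$, a curve from $p$ to $q$. Changing variables in the definition of $J$ gives
$$\tfrac12\|(\partial_s-\mathcal L)\tilde p_s\|^2_{\tilde p_s}=J_{t+s}(A,B_s^{-1}HB_s^{-T})=J_{t+s}(\theta)+O(h).$$
Fix $\eta\in(0,1/4)$ and an integer $m\ge1$, and put $T=1-2\eta$ and $R=2mT$. For $\tau\in[0,T]$, let $\bar p_\tau=\tilde p_{h\tau/T}*G_\eta^h$. By (1) and (14), $\|\mathcal L\tilde p_s\|_{\tilde p_s}\le C$. Using (14) again,
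$$\frac h2\int_0^T\|(h^{-1}\partial_\tau-\mathcal L)\bar p_\tau\|_{\bar p_\tau}^2\,d\tau\le\int_t^{t+h}J_s(\theta)\,ds+C\eta h+O(h^2).\tag{15}$$
The Fisher information of $q$ is bounded, so de Bruijn's identity gives $\operatorname{Ent}(\bar p_T)\ge\operatorname{Ent}(q)-C\eta h$.

*Step 2: interpolating the fluctuations.* Let $\delta_0=\mathbf 1_D(\mu-p)$ and $\delta_1=\mathbf 1_D(\nu-q)$. Define
$$l_\tau=\sum_{j=0}^{m-1}G_{\eta+\tau+2jT},\qquad k_\tau=l_\tau-l_{2T-\tau},$$
$$e_\tau=k_\tau^h*\delta_0+k_{T-\tau}^h*\delta_1,\qquad\psi_\tau=l_{T-\tau}^h*\delta_1-l_{2T-\tau}^h*\delta_0.$$
Each $e_\tau$ has mass zero and mean zero. We have $k_0=G_\eta-G_{\eta+R}$ and $k_T=0$. The heat equation gives
$$(h^{-1}\partial_\tau-\mathcal L)e_\tau=-2\mathcal L\psi_\tau.\tag{16}$$

Let $\mathcal E$ be the event that
$$|G_u^h*\delta_0|+|G_u^h*\delta_1|\le\ell^{-1}\,\tilde p_s*G_{u'}^h\quad\text{on }\mathbb R^d$$
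for all $u\in[\eta/2,R+1]$, $s\in[0,h]$ and $u'\in(0,1]$. Its complement has negligible probability, for the following reasons.

- Within distance $\ell\sqrt h$ of $D$, Bernstein's inequality gives failure probability at most $C\exp(-cn_0/\ell^2)$ at each $(x,u)$. A net of polynomial size suffices.
- At distance $\Delta\ge\ell\sqrt h$ from $D$, the left side is at most $Ch^{-d/2}e^{-c\Delta^2/h}$. By (1), the right side is at least $e^{-C\ell-C\Delta^2}$.

On $\mathcal E$, the functions $\rho_\tau=\bar p_\tau+e_\tau$ are therefore probability densities equal to $(1+o(1))\bar p_\tau$. Lemma 1a in the Appendix, applied at both ends, gives
$$S_h(\mu,\nu)\le\Phi_{\eta h}(\mu,\rho_0)+\Phi_{\eta h}(\nu,\rho_T)+\Phi_{Th}(\rho_0,\rho_T)-\operatorname{Ent}(\rho_T).\tag{17}$$
By Lemma 2, the first two terms have expectation at most $(C\eta^{-1}R^{1-d/2}+o(1))\beta$ on $\mathcal E$.

*Step 3: the cost of the interpolation.* Apply Lemma 1c to $(\rho_\tau)$, and replace $\|\cdot\|_{\rho_\tau}$ by $(1+o(1))\|\cdot\|_{\bar p_\tau}$. The latter is a deterministic Hilbert norm, so the cross term between $\bar p_\tau$ and $e_\tau$ has mean zero. The deterministic part is bounded by (15).

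For the random part, put $w=\hat l_0=r^\eta(1-r^R)/(1-r^{2T})$. We integrate (10) in space. The indicators $\mathbf 1_D$ can be dropped where $n\ge2n_0$. The layer $n_0/2\le n\le2n_0$ contributes $o(\beta)$ by (8), and the region $n<n_0/2$ is negligible by the tail estimate above. By (14) and (16), the expected random part is at most
$$\frac h2\int_0^T\mathbb E\int\frac{\nabla\psi_\tau^TH\nabla\psi_\tau}{\bar p_\tau}\,d\tau=\frac{\beta v_t}2\big\langle w^2(1-r^{2T})(1+r^{2T}-2r^Tr_*)\big\rangle+o(\beta).\tag{18}$$
Here we used $\int_0^T(\omega^TH\omega)\,r^{2(T-\tau)}d\tau=1-r^{2T}$. In the same way,
$$\frac12\,\mathbb E\int\frac{e_T^2}{\bar p_T}=\frac{\beta v_t}2\big\langle w^2(1-r^{2T})^2\big\rangle+o(\beta).\tag{19}$$
On $\mathcal E$, Taylor's formula gives
$$\operatorname{Ent}(\rho_T)=\operatorname{Ent}(\bar p_T)+\int e_T\log\bar p_T+\frac{1+o(1)}2\int\frac{e_T^2}{\bar p_T},$$
and the linear term has mean zero.

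These random integrals are polynomially bounded in $N$. By the product coupling, so is the second moment of $S_h(\mu,\nu)$. Hence $\mathcal E^c$ has a negligible effect on all expectations.

*Step 4: conclusion.* Subtracting (19) from (18) and inserting the result in (17), we find
$$\begin{aligned}\mathbb E S_h(\mu,\nu)\le{}&-\operatorname{Ent}(q)+\int_t^{t+h}J_s(\theta)\,ds+\beta v_t\Big\langle r^{2\eta}(1-r^R)^2\,\frac{r^{2T}-r^Tr_*}{1-r^{2T}}\Big\rangle\\&+C\eta h+C\eta^{-1}R^{1-d/2}\beta+o(h+\beta),\end{aligned}$$
where $C$ does not depend on $\eta$ or $R$. The integrand in angle brackets is dominated by $2r^{1/2}/(1-r)$, which is integrable for $d\ge3$. Let $N\to\infty$, then $R\to\infty$, and finally $\eta\to0$. □

## 6 Conclusions

Exact marginal constraints make APPEX minimize the population loss plus a penalty that rewards excess diffusion. The weight of this penalty is of order $N^{1+d/2}(\log N)^{d/2}/M$, and within the range (2) the estimator is consistent exactly when this weight vanishes. The choice of time step is therefore constrained by the sample size. Simulations that reuse the same particles can also be misleading about destructive sampling: for small populations, the two designs have different limits.

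Our results concern global minimizers of the objective, and do not show that the APPEX iteration reaches them. They do not cover dimensions one and two, the crossover $M=N^{d/2+o(1)}$, superpolynomial sample sizes, or an atomic first snapshot. It also remains open whether a debiased objective can use all of the snapshots consistently.

## A Appendix

### A.1 Standard inequalities for the entropic cost

**Lemma 1.** *Let all measures have finite second moments, and all densities finite entropy.*

*a. $S_{s+u}(\mu,\nu)\le\Phi_s(\mu,\rho)+S_u(\rho,\nu)$.*

*b. $\Phi_s(\mu,\mu'*G_s)\le\frac\kappa{2s}W_2^2(\mu,\mu')$.*

*c. If $(\rho_u)_{0\le u\le s}$ is a smooth curve of positive Schwartz densities, then*
$$\Phi_s(\rho_0,\rho_s)\le\frac12\int_0^s\|(\partial_u-\mathcal L)\rho_u\|^2_{\rho_u}\,du.$$

*Proof.* By definition, $\Phi_s(\mu,\rho)$ is the least entropy of a coupling of $\mu$ and $\rho$ relative to $\mu(dx)G_s(z-x)\,dz$.

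For a, take the Markov concatenation of a coupling of $(\mu,\rho)$ and a coupling of $(\rho,\nu)$. Its entropy relative to $\mu(dx)G_s(z-x)G_u(y-z)\,dz\,\nu(dy)$ is the sum of the two costs. Integrating out $z$ cannot increase it.

For b, couple $X\sim\mu$ and $X'\sim\mu'$ optimally, and add independent noise with density $G_s$ to $X'$. By convexity of relative entropy, the resulting coupling costs at most $\mathbb E(X-X')^TH^{-1}(X-X')/(2s)$.

For c, use the dual formula [GLR17]
$$\Phi_s(\rho_0,\rho_s)=\sup_{\phi\in C_b}\big\{\rho_s(\phi)-\rho_0\big(\log(G_s*e^\phi)\big)\big\}.$$
By bounded pointwise approximation, it is enough to take $\phi\in C_c^\infty$. With $\phi_u=\log(G_{s-u}*e^\phi)$,
$$\frac d{du}\rho_u(\phi_u)=\big((\partial_u-\mathcal L)\rho_u\big)(\phi_u)-\frac12\rho_u\big(\nabla\phi_u^TH\nabla\phi_u\big)\le\frac12\|(\partial_u-\mathcal L)\rho_u\|_{\rho_u}^2.$$
Integrating in $u$ proves the claim. □

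### A.2 The cost of smoothing a snapshot

We use two published results.

- A measure supported in a ball, convolved with a nondegenerate Gaussian, satisfies a Poincaré inequality. The constant depends only on the radius and on the extreme eigenvalues of the covariance [BGMZ18].
- Probability measures satisfy $W_2(\mu,\rho)\le2\|\mu-\rho\|_{\dot H^{-1}(\rho)}$ [Pey18]. In our notation, $W_2(\mu,\rho)\le C\|\mu-\rho\|_\rho$.

**Lemma 2.** *In the proof of Proposition 3,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\Phi_{\eta h}(\mu,\rho_0)\big]\le\big(C\eta^{-1}R^{1-d/2}+o(1)\big)\beta,$$
*with $C$ independent of $\eta$ and $R$. The same bound holds for $\Phi_{\eta h}(\nu,\rho_T)$.*

*Proof.* The two arguments are identical, so we give the first. Put
$$G=G^h_{\eta/2},\qquad G'=G^h_{\eta/2+R},\qquad\bar p=p*G,\qquad\rho=\bar p+(G-G')*\delta_0.$$
Then $\rho_0=\rho*G$, and $\rho\ge\bar p/2$ on $\mathcal E$. Since $\Phi_{\eta h/2}(\mu,\mu*G)=0$, Lemmas 1a and 1b give
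$$\Phi_{\eta h}(\mu,\rho_0)\le\frac C{\eta h}W_2^2(\mu*G,\rho).\tag{20}$$

*Step 1: spreading the sparse samples.* Tile $[-\ell,\ell]^d$ by cubes of side comparable to $1/\ell$. By (1), $p$ varies by a bounded factor on each of them. Subdivide each cube that meets $\{n\le1\}$ into congruent cells of side
$$s\asymp\min\big(1/\ell,\ \sqrt h\,n^{-1/d}\big).$$
Count the exterior of $[-\ell,\ell]^d$ as one further cell. No cell meets $D$.

Let $\mathcal K$ be the Markov kernel that resamples a point of a cell from $p$ conditioned on that cell, and fixes all other points. Then $p\mathcal K=p$. The exterior cell has negligible second moment, so (8) gives
$$\mathbb E\,W_2^2(\mu*G,(\mu\mathcal K)*G)\le Ch\underline p\int_{D^c}\min(1,n)^{1-2/d}\,dx+o(h\beta)=o(h\beta).\tag{21}$$

Define $\sigma_z=G'(\cdot-z)$ for $z\in D$, and $\sigma_z=\mathcal K(z,\cdot)*G$ otherwise. Then
$$(\mu\mathcal K)*G-\rho=\int\sigma_z\,(\mu-p)(dz).$$
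This is an average of $M$ independent centered terms. By the second cited result,
$$\mathbb E\big[\mathbf 1_{\mathcal E}W_2^2((\mu\mathcal K)*G,\rho)\big]\le\frac CM\int\|\sigma_z-\bar p\|_{\bar p}^2\,p(z)\,dz.\tag{22}$$

*Step 2: the norm of one term.* Let $z\in[-\ell,\ell]^d$, and let $B$ be the ball of radius $C/\ell$ about $z$, with $C$ large. Take a smooth $f$ with $\bar p(f)=0$ and $\int|\nabla f|^2\bar p\le1$. Let $f_B$ be its Lebesgue average on $B$.

On $B$ we have $\bar p\asymp p(z)$. The Sobolev–Poincaré inequality on $B$ and the Poincaré inequality for $\bar p$ give
$$\|f-f_B\|^2_{L^{2d/(d-2)}(B)}\le\frac C{p(z)},\qquad f_B^2\le\frac{C\ell^d}{p(z)},\qquad\int f^2\bar p\le C.$$
Gaussian decay makes $\int_{B^c}\sigma_z^2/\bar p$ negligible. Split $\sigma_z(f)$ as $\int_B(f-f_B)\sigma_z+f_B\sigma_z(B)+\int_{B^c}f\sigma_z$. Hölder's inequality then yields
$$p(z)\,\|\sigma_z-\bar p\|_{\bar p}^2\le C\|\sigma_z\|^2_{L^{2d/(d+2)}}+C\ell^d.\tag{23}$$

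For $z\in D$, the squared norm on the right is at most $C(Rh)^{1-d/2}$. For $z$ in a cell of side $s$, it is at most $Cs^{2-d}$. For the remaining $z$, it is at most $C(\eta h)^{1-d/2}$. So outside $D$, the right side of (23) is at most
$$C_\eta h^{1-d/2}\min(1,n(z))^{1-2/d}+C\ell^d.$$

On the exterior cell $O$, we have $\sigma_z\le\bar p/p(O)$. The Poincaré inequality gives $\|\sigma_z-\bar p\|_{\bar p}^2\le C/p(O)$, so this cell contributes $O(1/M)$ to (22).

*Step 3: conclusion.* Integrate these bounds using (8) and $h^{1-d/2}/M=h\underline p$. The right side of (22) is at most
$$CR^{1-d/2}h\beta+o(h\beta)+C\ell^{2d}/M.$$
The last term is $o(h\beta)$ because $d\ge3$. Combining this with (20), (21) and the triangle inequality for $W_2$ proves the lemma. □
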